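# Randomized matching asymptotically removes the partitioning bias of optimality gap estimators in convex stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The Averaged Two-Replication Procedure with Bias Reduction (A2RP-B) of Stockbridge and Bayraksan estimates an optimality gap after splitting a sample along a minimum-weight matching. They proved consistency and asymptotic validity, but proved a reduction in bias only for a newsvendor problem with uniform demand. We give a general bias theorem. Fix $k\ge2$, group $n$ i.i.d. observations into blocks of $k$ nearby points, and deal each block at random to $k$ replications. Consider any convex stochastic program with a compact feasible set and uniformly Lipschitz costs, and any $\varepsilon\in(0,1)$. The resulting bias is at least that of an undivided sample of size $n$, and at most that of an undivided sample of size $(1-\varepsilon)n$ plus $o(1/n)$. No smoothness, growth or uniqueness condition is needed. For two-stage linear programs in this class with only a random right-hand side, the bound holds for all large $n$ with no remainder, even when the bias is exponentially small. With a random technology matrix, the order of the remainder cannot be improved. We also show that a nonrandom assignment of the matched points can worsen the order of the bias, and we extend consistency and asymptotic validity to the convex setting.

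**Keywords** Stochastic programming · Optimality gap · Bias reduction · Matching · Confidence intervals

**Mathematics Subject Classification** 90C15

## 1 Introduction

In this paper, we determine how much bias is removed when the replications of an optimality gap estimator are formed by matching. The underlying problem is

$$z^*=\min_{x\in X}F(x),\qquad F(x)=\mathbb E f(x,\tilde\xi),\tag{SP}$$

where $\tilde\xi$ has distribution $P$. A candidate solution $\hat x\in X$ has optimality gap $\mathscr G=F(\hat x)-z^*$.

Let $z_n^*$ be the optimal value obtained by replacing $P$ with the empirical distribution of $n$ i.i.d. observations, and put

$$b(n)=z^*-\mathbb Ez_n^*.$$

This quantity is nonnegative and nonincreasing in $n$ [13]. It is the bias of the Single Replication Procedure (SRP) of Bayraksan and Morton [3]. Splitting the sample at random into $k$ equal replications gives smaller optimization problems, but raises the bias to $b(n/k)$. The case $k=2$ is the Averaged Two-Replication Procedure (A2RP) [3].

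Stockbridge and Bayraksan [18] proposed A2RP-B, which splits the sample along a minimum-weight perfect matching. Their main results, Theorems 3 and 4 of [18], give consistency and asymptotic validity for a class of two-stage linear programs with compact support. These theorems do not compare the bias with that of A2RP. For a newsvendor with uniform demand, an explicit calculation in [18] shows that the added bias disappears asymptotically. For other problems the evidence there is numerical, and the use of more than two replications is left open.

We study the procedure in which matched observations are assigned to $k$ replications at random, with $k$ fixed. Write $B_k(n)$ for its bias. Suppose that $X$ is compact and convex and that $f$ is convex and uniformly Lipschitz in $x$. Our main result, Theorem 2, implies that for every $\varepsilon\in(0,1)$,

$$b(n)\le B_k(n)\le b(\lceil(1-\varepsilon)n\rceil)+o(1/n),\tag{1}$$

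$$B_k(n)\le(k^{-1/2}+\varepsilon)\,b(n/k)+o(1/n).\tag{2}$$

The lower bound in (1) holds for every partition into equal parts. Thus problems with $n/k$ scenarios each have nearly the bias of one problem with $n$ scenarios, and no partition can do better than that. If $X$ is a polytope and the costs are polyhedral with finitely many slopes, both remainders can be deleted for large $n$. This case includes two-stage linear programs in which only the right-hand side is random, with any integrable distribution. Two counterexamples show that the assignment of matched points cannot be arbitrary and that the general remainder cannot be improved. All results are asymptotic for a fixed problem.

Other approaches to bias change the estimator or the sampling scheme. They include the jackknife [15], antithetic and Latin hypercube sampling [9], and kernel smoothing [8], and they are not subject to the lower bound in (1). Bagging [11] avoids small batches by solving many resampled problems. The classical first-order theory of $z_n^*$ works at the scale $n^{-1/2}$, and the second-order theory requires differentiability and growth conditions [16, Chap. 5]. The first scale is too coarse to compare biases when the optimal solution is unique, and the second-order conditions can fail for linear programs. We therefore prove a Gaussian formula for both $b(n)$ and $B_k(n)$ that needs no such conditions (Theorem 1).

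Several ideas that we use come from earlier work. Randomization within matched blocks is standard in experimental design. Its first-order balancing effect is established in [1, 2, 7], and greedy blocking appears in [14]. Our Lemma 1 is an exponential form of that balance property. Carmon, Livni and Yehudayoff [5] split a convex cost into a linear term and a nonnegative remainder and apply Bernstein's inequality to the remainder. We use the same device. Reducing a piecewise linear problem to finitely many directions, in order to get exponential rates, is due to Shapiro and Homem-de-Mello [17].

Section 2 lists our assumptions, and Sect. 3 gives background. Section 4 defines the procedure, which Sect. 5 illustrates. The main results are proved in Sect. 6. Section 7 shows that the remainder is sharp, and Sect. 8 concludes.

## 2 Framework

Let $X\subset\mathbb R^{d_x}$, and let $P$ be a probability measure on a Borel set $\Xi\subset\mathbb R^{d_\xi}$. We write $|\cdot|$ for the Euclidean norm. Throughout, we assume:

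**(A1)** $X$ is nonempty, compact and convex, and $f(x,\cdot)$ is Borel and $P$-integrable for each $x\in X$.

**(A2)** For some $L>0$ and every $\xi\in\Xi$, the function $f(\cdot,\xi)$ is convex and $L$-Lipschitz on $X$.

Some conclusions are stronger under the following condition, which is assumed only where stated.

**(A3)** $X$ is a polytope, and $f(x,\xi)=\max_j\{a_j\cdot x+c_j(\xi)\}$ for finitely many deterministic vectors $a_j$ and Borel functions $c_j:\Xi\to[-\infty,\infty)$.

For example, let

$$f(x,\xi)=cx+\min\{qy:Wy=R(\xi)-T(\xi)x,\ y\ge0\}$$

on a polytope $X$, with relatively complete recourse and a feasible dual. By duality, $f(x,\xi)=cx+\max_j\pi_j(R(\xi)-T(\xi)x)$ for finitely many $\pi_j$. Hence (A1) and (A2) hold if $R$ is integrable and $T$ is bounded. This covers the class in [18]. Condition (A3) holds if, in addition, $T$ is deterministic or takes finitely many values.

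Let $X^*$ be the optimal set of (SP). The observations $\tilde\xi^1,\tilde\xi^2,\dots$ are i.i.d. from $P$, and $P_n$ is the empirical measure of the first $n$. For a measure $Q$ we write $Qh=\int h\,dQ$ and $Qf(x)=\int f(x,\xi)\,Q(d\xi)$. The symbols $\mathbb P$ and $\mathbb E$ cover both the sample and any further randomization. Positive constants $c,C$ may change from line to line. They may depend on the problem, on $k$ and on fixed tolerances, but not on $n$ or on the level $t$ introduced below.

## 3 Background

### 3.1 Optimality gap estimation

The SRP estimator is $G_n=P_nf(\hat x)-z_n^*$. Let $J_1,\dots,J_k$ partition $\{1,\dots,n\}$ into equal parts, with empirical measures $P_{J_\ell}$ and optimal values $z^*_{J_\ell}=\min_XP_{J_\ell}f$. The averaged estimator is

$$G_J=P_nf(\hat x)-\frac1k\sum_{\ell=1}^kz^*_{J_\ell}\ \ge\ G_n.\tag{3}$$

The inequality holds because an average of minima is at most the minimum of the average. So every such partition has bias at least $b(n)$.

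### 3.2 A decomposition of the cost

Fix an optimal solution and translate it to the origin. Extend $f(\cdot,\xi)$ to a convex $L$-Lipschitz function on $\mathbb R^{d_x}$ by infimal convolution with $L|\cdot|$. For a finite, integrable convex integrand, every subgradient of the expectation is the expectation of a measurable selection of subgradients [4]. Hence, after deleting a null set from $\Xi$, there is a Borel selection $g_0(\xi)\in\partial f(0,\xi)$ with $Pg_0\cdot x\ge0$ on $X$. Put

$$g=g_0-Pg_0,\qquad r(x,\xi)=f(x,\xi)-f(0,\xi)-g(\xi)\cdot x,\qquad\varphi=F-z^*.$$

Then $|g|\le2L$. On $X$, the function $r(\cdot,\xi)$ is convex, nonnegative and $3L$-Lipschitz, with $r(0,\xi)=0$ and $Pr=\varphi$. Define

$$\Psi(Q)=Qf(0)-\min_XQf=\max_{x\in X}\{-Qg\cdot x-Qr(x)\}.$$

We have $0\le\Psi\le L\operatorname{diam}X$ and $b(n)=\mathbb E\Psi(P_n)$.

Let $\Sigma$ be the covariance matrix of $g$, and let $Z\sim N(0,\Sigma)$. The Gaussian counterpart of $b$ is

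$$\beta(s)=\mathbb E\psi(Z/\sqrt s),\qquad\text{where}\quad\psi(y)=\max_{x\in X}\{y\cdot x-\varphi(x)\}.$$

Since $\psi$ is convex and nonnegative with $\psi(0)=0$,

$$\beta(s')\le\sqrt{s/s'}\,\beta(s)\qquad(0<s\le s').\tag{4}$$

### 3.3 Two classical results

Besides the inequalities of Hoeffding and Bernstein, we use the following results.

*John's theorem* [10]. For a convex body $K$ in a $p$-dimensional space, there are a point $x_0$ and a Euclidean norm whose closed balls satisfy $\mathbb B(x_0,1)\subset K\subset\mathbb B(x_0,p)$.

*Kolmogorov's lower bound* [12, Lemma 8.1]. For $a>1$ and $M>0$ there are $\rho_0,c>0$ with the following property. If $Y_i$ are i.i.d. with mean $0$, variance $1$ and $|Y_i|\le M$, then

$$\mathbb P\Big(\sum_{i\le n}Y_i>\rho\sqrt n\Big)\ge e^{-a\rho^2/2}\qquad\text{for }\rho_0\le\rho\le c\sqrt n.$$

## 4 Bias reduction via randomized matching

### 4.1 Motivation

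A2RP-B chooses $J_1$ to minimize the Kantorovich distance between $P_n$ and $P_{J_1}$. Any set containing one end of each edge of a minimum-weight perfect matching is a minimizer [18, Sect. 4.1]. The criterion does not say which end to take. If the ends are chosen by independent coin tosses, the small differences within pairs tend to cancel. Under a systematic choice they can accumulate.

### 4.2 The Averaged $k$-Replication Procedure with Matching

Fix a norm on $\mathbb R^{d_\xi}$. We form blocks of $k$ observations by either of two polynomial-time rules, breaking ties by index.

- *Matching* ($k=2$). Use the edges of a minimum-weight perfect matching.
- *Greedy* (any $k\ge2$). Among the remaining observations, choose a center and $k-1$ others so that the largest distance to the center is minimal. Remove this block and repeat.

**A$k$RP-M**

*Input:* $\alpha\in(0,1/2]$, a multiple $n\ge2k$ of $k$, and $\hat x\in X$.

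*Output:* A point estimate and an approximate $(1-\alpha)$-level confidence interval for $\mathscr G$.

1. Draw $\tilde\xi^1,\dots,\tilde\xi^n$ and form $n/k$ blocks.
2. Independently for each block, assign one member to each of $J_1,\dots,J_k$ by a uniformly random bijection.
3. For each $\ell$, find $z^*_{J_\ell}$ and a minimizer $x^*_{J_\ell}$. Let $s^2_{J_\ell}$ be the sample variance of $f(\hat x,\tilde\xi^i)-f(x^*_{J_\ell},\tilde\xi^i)$ over $i\in J_\ell$.
4. Compute $G_J$ from (3), and let $s_J^2=k^{-1}\sum_\ell s^2_{J_\ell}$.
5. Return $G_J$ and $[0,\,G_J+z_\alpha s_J/\sqrt n]$, where $z_\alpha$ is the standard normal $(1-\alpha)$-quantile.

With the matching rule, this is A2RP-B with a particular random choice among its optimal partitions.

Write $Q_n=P_{J_1}$. The replications have the same distribution, and the conditional mean of $Q_nh$ given the sample is $P_nh$. The bias is therefore

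$$B_k(n):=\mathbb EG_J-\mathscr G=\mathbb E\Psi(Q_n).$$

Whenever $Q_n$ or $B_k(n)$ appears, $n$ runs through multiples of the fixed integer $k$.

## 5 Illustration: a newsvendor problem and a linear problem

The newsvendor cost $f(x,\xi)=c_0x-r_0\min\{x,\xi\}$, with $0<c_0<r_0$ and $X$ a compact interval, satisfies (A1)–(A3) for every integrable demand. By Theorem 2 below, (1) and (2) hold for large $n$ without remainders.

Suppose that the demand has a continuous positive density $\vartheta$ near an interior optimum $x^*$. Then $\Sigma=c_0(r_0-c_0)$ and $F''(x^*)=r_0\vartheta(x^*)$, so Corollary 1 below gives

$$B_k(n)\sim b(n)\sim\frac{c_0(r_0-c_0)}{2r_0\vartheta(x^*)\,n}.$$

For uniform demand and $k=2$, this agrees with the calculation in [18, Sect. 5] for the split into odd and even order statistics.

The next example shows that Step 2 cannot be replaced by an arbitrary assignment.

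**Proposition 1** *Let $X=[-1,1]$ and $f(x,\xi)=x\xi_1$, with $P$ uniform on $[-1,1]^d$. Match in the Euclidean norm, and put the member of each pair with the larger first coordinate in $J_1$. This instance of A2RP-B has bias at least $(2n)^{-1/d}/(4d)$, whereas A2RP has bias at most $\sqrt{2/(3n)}$. For $d\ge3$, the ratio of the two biases tends to infinity.*

*Proof* Here $z^*=0$ and $z^*_{J_\ell}=-|P_{J_\ell}\xi_1|$. The bound for A2RP follows from the Cauchy–Schwarz inequality. For the matched split, the bias is at least

$$\tfrac12\mathbb E(P_{J_1}\xi_1-P_{J_2}\xi_1)=\frac1n\,\mathbb E\sum_{\text{pairs }\{i,j\}}|\tilde\xi^i_1-\tilde\xi^j_1|\ \ge\ \frac1{2d}\,\mathbb E\min_{j\ne1}|\tilde\xi^1-\tilde\xi^j|.$$

The last step uses the invariance of $P$ and of the matching under permutations of the coordinates. By a union bound, the minimum is at most $s$ with probability at most $ns^d$. Take $s=(2n)^{-1/d}$. □

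## 6 Theoretical properties

We treat the two terms in $\Psi$ separately. Section 6.1 handles $Qg$, and Sect. 6.2 shows that $Qr$ can be replaced by $\varphi$. All comparisons are relative, because the order of the bias is not known in advance.

If $\Sigma x=0$ for every $x\in X$, then $b$, $B_k$ and $\beta$ vanish, and Theorems 1 and 2 are trivial. In Lemmas 2, 4 and 5 we exclude this case. Let $\nu=\operatorname{rank}\Sigma$, and write $\Sigma=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{d_x\times\nu}$. Then $g=-\Gamma\zeta$ almost surely (a.s.), where $\zeta$ is bounded and has mean zero and identity covariance. Set

$$S_n=\sqrt n\,P_n\zeta,\qquad S_n'=\sqrt n\,Q_n\zeta,\qquad Z=\Gamma U,$$

where $U$ is standard normal in $\mathbb R^\nu$.

### 6.1 Balance of the empirical measures

**Lemma 1** *Let $h$ be bounded and Borel, and let $A>0$. For all large $n$ and all $w>0$,*

$$\mathbb P(|Q_nh-P_nh|>w)\le3e^{-Anw^2}.$$

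*Proof* We may assume $|h|\le1$, and then $w<2$. Let $\eta=\min\{1/2,\,1/(3k^2A)\}$. By Lusin's theorem, there is a compact $K\subset\Xi$ on which $h$ is continuous and for which $P(K^c)\le e^{-(4A+1)/\eta}$. Choose $\delta>0$ so that $h$ differs by at most $\eta$ between points of $K$ at distance at most $\delta$. Partition $K$ into $N$ cells of diameter at most $\delta/2$.

At most $N^2$ blocks lie in $K$ and have diameter greater than $\delta$. For the matching rule, two such pairs cannot join the same two cells, since rematching within the cells would be cheaper. For the greedy rule, consider the first time a block of diameter greater than $\delta$ is formed. No cell then holds $k$ remaining observations, so fewer than $N$ blocks inside $K$ are formed from that time on.

The probability that more than $\eta n$ observations lie outside $K$ is at most $2^ne^{-(4A+1)n}\le e^{-Anw^2}$. Otherwise, for large $n$, the squared oscillations of $h$ over the blocks sum to at most

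$$\eta^2n+4\eta n+4N^2\le6\eta n.$$

Given such a sample, $Q_nh$ is a sum of independent terms, one per block, and has mean $P_nh$. Hoeffding's inequality bounds the conditional probability by $2e^{-nw^2/(3k^2\eta)}\le2e^{-Anw^2}$. □

**Lemma 2** *Let $\lambda\in(1,2]$ and $\eta>0$. There are $\gamma\in(0,1)$ and $c_*>0$ such that, for all large $n$,*

$$\mathbb P\big(H(S_n')+\gamma|S_n'|>\rho\big)\le\lambda\,\mathbb P\big(H(U)>\rho/\lambda\big),\tag{5}$$

$$\mathbb P\big(H(S_n)-\gamma|S_n|>\rho\big)\ge\lambda^{-1}\mathbb P\big(H(U)>\lambda\rho\big),\tag{6}$$

*simultaneously for all $\rho\in[\eta,c_*\sqrt n]$ and all sublinear $H:\mathbb R^\nu\to[0,\infty)$ with $\max_{|s|=1}H(s)=1$.*

*Proof* Such an $H$ is the support function of a compact convex set whose largest norm is $1$. Hence it is $1$-Lipschitz, and $e\cdot s\le H(s)\le|s|$ for some unit vector $e$.

Let $a=\sqrt\lambda$. There are $\rho_0,c>0$, independent of $e$, such that for large $n$ and $\rho_0\le\rho\le c\sqrt n$,

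$$\mathbb P(|V|>\rho)\le e^{-\rho^2/(2a)}\quad(V=S_n,S_n',U),\qquad\mathbb P(e\cdot V>\rho)\ge e^{-a\rho^2/2}\quad(V=S_n,U).$$

For $U$ these bounds are standard. The lower bound for $S_n$ is Kolmogorov's. The upper bound for $S_n$ holds for any $a>1$, by Bernstein's inequality and a sufficiently fine finite net of the unit sphere. It passes to $S_n'$ because, for each $\delta>0$, Lemma 1 gives $\mathbb P(|S_n'-S_n|>\delta\rho)\le3\nu e^{-\rho^2}$ for large $n$.

Suppose that $1+4\gamma\le a$ and $2\rho_0\le\rho\le c\sqrt n/4$. The left side of (5) is at most

$$\mathbb P(|S_n'|>\rho/a)\le e^{-\rho^2/(2a^3)}\le\mathbb P(e\cdot U>\rho/\lambda).$$

The left side of (6) is at least

$$\mathbb P(e\cdot S_n>a\rho)-\mathbb P(|S_n|>4\rho)\ge e^{-a^3\rho^2/2}-e^{-8\rho^2/a},$$

while $\mathbb P(H(U)>\lambda\rho)\le e^{-a^3\rho^2/2}$. Since $a^4\le4$, both claims hold for $\rho_1\le\rho\le c_*\sqrt n$, with $c_*=c/4$ and some $\rho_1$ independent of $\gamma$.

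For $\eta\le\rho\le\rho_1$, both Gaussian probabilities in the statement are at least $p_0=\mathbb P(U_1>2\rho_1)>0$. Let $\delta=1-1/\lambda$, and decrease $\gamma$ so that $\mathbb P(\gamma|U|>\eta\delta/2)<p_0\delta/2$. By the central limit theorem and Lemma 1, both $S_n$ and $S_n'$ converge in law to $U$. Under a Skorokhod coupling, for large $n$,

$$|S_n-U|+\gamma|S_n|\le\eta\delta$$

outside an event of probability at most $p_0\delta$. The same holds for $S_n'$. Now (5) and (6) follow from the Lipschitz property, because $\rho-\eta\delta\ge\rho/\lambda$, $\lambda\rho-\eta\delta\ge\rho$ and $1+\delta\le\lambda$. □

### 6.2 Approximation of the nonlinear term

Let $D\subset\mathbb R^{d_x}$ be compact and convex with $0\in D$. Call $v:D\to[0,\infty)$ *admissible* if it is continuous and convex and $v(0)=0$. For $t>0$, define

$$H^v_{D,t}(y)=\max_{x\in D}\frac{y\cdot x}{t+v(x)}.$$

This function is nonnegative and sublinear, and

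$$\max_{x\in D}\{y\cdot x-v(x)\}>t\iff H^v_{D,t}(y)>1.\tag{7}$$

If $y\cdot x\ge0$ and $x'=sx$ with $0<s\le1$ and $v(x')>0$, then convexity gives

$$\frac{y\cdot x}{t+v(x)}\le\frac{y\cdot x'}{v(x')}=\Big(1+\frac t{v(x')}\Big)\frac{y\cdot x'}{t+v(x')}.\tag{8}$$

The next lemma controls $H^v_{D,t}$ by a number of function values that does not depend on $t$ or on the shape of $v$. This is what makes growth conditions unnecessary.

**Lemma 3** *For each $\gamma\in(0,1)$ there are $\omega\in(0,1)$ and $N$, depending only on $\gamma$ and $d_x$, with the following property. Given $D$, an admissible $v$ and $t>0$, there is a set $Y\subset\{x\in D:v(x)\le t/\omega\}$ of at most $N$ points such that every admissible $u$ with $|u-v|\le\omega t$ on $Y$ satisfies*

$$|H^u_{D,t}(y)-H^v_{D,t}(y)|\le\gamma\max\{H^v_{D,t}(y),H^v_{D,t}(-y)\}\quad\text{for all }y.$$

*Proof* Assume $D\ne\{0\}$, work in the span of $D$, and omit the subscripts. Let $\omega\le1/10$, $\tau=t/\omega$ and $\delta=\omega^2$, so that $\delta\tau=\omega t$. The set $K=\{x\in D:v(x)\le\tau\}$ is a convex body. In this proof, distances refer to the norm from John's theorem, so $\mathbb B(x_0,1)\subset K\subset\mathbb B(x_0,d_x)$.

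Cover $K$ by at most $(1+8d_x/\delta)^{d_x}$ nonempty compact subsets of diameter at most $\delta/2$. Form $Y$ by choosing a maximizer of $v$ in each. Then

$$\mathbb B(x,\delta)\subset K\ \Longrightarrow\ x\in\operatorname{conv}\big(Y\cap\mathbb B(x,\delta)\big).\tag{9}$$

If not, some unit vector $e$ has $\langle e,z-x\rangle<0$ for all $z\in Y\cap\mathbb B(x,\delta)$. A point of $Y$ within $\delta/2$ of $x+\delta e/2$ contradicts this. Since $u\le2\tau$ on $Y$, (9) gives $u\le2\tau$ on $\mathbb B(x_0,1/2)$.

For $x\in D$, write $\bar x=(1-\delta)x+\delta x_0$. We claim that

$$v(\bar x)\le u(x)+3\omega t\quad\text{if }\bar x\in K,\qquad\quad u(\bar x)\le v(x)+2\omega t\quad\text{if }x\in K.\tag{10}$$

For the first inequality, let $z\in Y$ be the point chosen in a subset containing $\bar x$. Then $z\in(1-\delta)x+\delta\mathbb B(x_0,1/2)$, so

$$v(\bar x)\le v(z)\le u(z)+\omega t\le u(x)+2\delta\tau+\omega t.$$

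For the second, the ball $\mathbb B(\bar x,\delta)=(1-\delta)x+\delta\mathbb B(x_0,1)$ lies in $K$, and $v\le v(x)+\delta\tau$ on it. Apply (9) and the convexity of $u$.

If $H^v(y)=H^v(-y)=0$, then $y$ is orthogonal to $D$ and there is nothing to prove. Otherwise scale $y$ so that the larger of the two equals $1$. Then $|y\cdot x|\le2\tau$ on $K$.

*Upper bound.* Let $x\in D$ with $y\cdot x\ge0$. If $\bar x\in K$, then

$$(1-\delta)\,y\cdot x\le(H^v(y)+2\omega)(t+v(\bar x)),\qquad t+u(x)\ge(1-3\omega)(t+v(\bar x)).$$

If $\bar x\notin K$, note that $v(\delta x_0)<\tau$. So some $x'=sx$ with $0<s<1$ has $v(\overline{x'})=\tau$. By (10), $u(x')\ge\tau/2$, and (8) reduces this case to the previous one at the cost of a factor $1+2\omega$. Hence

$$H^u(y)\le\frac{(1+2\omega)(H^v(y)+2\omega)}{(1-\omega^2)(1-3\omega)}.$$

*Lower bound.* By (8), some $x\in K$ has $y\cdot x\ge H^v(y)(t+v(x))/(1+\omega)$. Also $y\cdot\bar x\ge y\cdot x-4\omega t$, and $t+u(\bar x)\le(1+2\omega)(t+v(x))$ by (10). Hence

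$$(1+2\omega)H^u(y)\ge\frac{H^v(y)}{1+\omega}-4\omega.$$

Since $H^v(y)\le1$, it remains only to take $\omega$ small in terms of $\gamma$. □

Under (A3) we use the following construction. Let $\mathcal A$ consist of the differences $a_i-a_j$, the normals in an inequality description of $X$, and the coordinate vectors. For a direction $e$, let $C(e)$ be the cone of all $e'$ such that, for each $a\in\mathcal A$, the number $a\cdot e'$ is zero or has the same sign as $a\cdot e$. There are finitely many such cones, and they are pointed. Let $\mathcal E$ be the finite set of unit generators of their extreme rays.

If $e$ is a feasible direction at $x\in X$, then so is every element of $C(e)$. Moreover, the directional derivative of each $f(\cdot,\xi)$ at $x$ is linear on $C(e)$. This is because an active slope that is maximal in direction $e$ stays maximal on $C(e)$.

The next lemma is a sensitivity bound of the kind found in [6]. We need its constant to be independent of the number of scenarios.

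**Lemma 4** *Suppose that (A3) holds or that $\Sigma$ is nonsingular. There is $\kappa>0$ with the following property. Let $v=\varphi$, or let $v=Qr$ for a finitely supported probability measure $Q$. For each $x\in X$ there is $x'\in X$ with*

$$\Gamma^\top x'=\Gamma^\top x,\qquad v(x')\le v(x),\qquad|x'|\le\kappa|\Gamma^\top x|.$$

*Proof* If $\Sigma$ is nonsingular, take $x'=x$. Now assume (A3), and let $v=Qr$ and $w=\Gamma^\top x$. If $w=0$, take $x'=0$. Otherwise consider

$$V(s)=\min\{v(x'):x'\in X,\ \Gamma^\top x'=sw\},\qquad0\le s\le1.$$

This function is continuous and piecewise linear.

Choose $\kappa$ so that $|\sum_i\mu_ie_i|\le\kappa|\sum_i\mu_i\Gamma^\top e_i|$ whenever the $e_i\in\mathcal E$ have linearly independent images $\Gamma^\top e_i$. This is possible because $\mathcal E$ is finite. Call $s$ *good* if $V(s)$ has a minimizer of norm at most $\kappa s|w|$. The good set is closed and contains $0$. Suppose that its largest element is $s<1$, with such a minimizer $x_s$.

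Choose $s'>s$ so that $V$ is affine on $[s,s']$, with slope $V'$. Let $x_{s'}$ be a minimizer at $s'$, and put $e=(x_{s'}-x_s)/(s'-s)$. Then $\Gamma^\top e=w$, and $v'(x_s;e)\le V'$ by convexity. By the definition of $V$, every feasible direction $e'$ at $x_s$ with $\Gamma^\top e'=w$ has $v'(x_s;e')\ge V'$. Therefore the linear program

$$\min\Big\{\sum_i\mu_i\,v'(x_s;e_i):\ \sum_i\mu_i\Gamma^\top e_i=w,\ \mu\ge0\Big\},$$

with $e_i$ ranging over $\mathcal E\cap C(e)$, has value $V'$. A basic optimal solution gives a feasible direction $e'=\sum_i\mu_ie_i$ with $|e'|\le\kappa|w|$. Since $v$ is polyhedral, $v(x_s+\tau e')=V(s+\tau)$ for small $\tau>0$. Then $s+\tau$ is good, a contradiction. So $1$ is good, as required.

Finally, $P_nr\to\varphi$ uniformly on $X$ a.s., by the strong law and the Lipschitz bound. A limit point of the points $x'$ obtained for $P_nr$ proves the claim for $\varphi$. □

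We now define the scale of level $t$:

$$\chi(t)=\max_{x\in X}\frac{|\Gamma^\top x|}{t+\varphi(x)}=\max_{|s|=1}H^\varphi_{X,t}(\Gamma s)>0.$$

**Lemma 5** *Fix $\gamma\in(0,1)$, and let $Q$ be $P_n$ or $Q_n$. Let $E_t$ be the event that*

$$|H^{Qr}_{X,t}(\Gamma s)-H^\varphi_{X,t}(\Gamma s)|>\gamma\chi(t)|s|\quad\text{for some }s\in\mathbb R^\nu.$$

*(i) We have $\int_0^\infty\mathbb P(E_t)\,dt=o(1/n)$.*

*(ii) If (A3) holds or $\Sigma$ is nonsingular, there are $C,c_1>0$ such that $\mathbb P(E_t)\le Ce^{-c_1n/\chi(t)}$ for all $n$ and $t$.*

*Proof* Fix $\omega\in(0,1)$. If $0\le h\le M$ a.s. and $Ph\le t/\omega$, then

$$\mathbb P(|Qh-Ph|>\omega t)\le4e^{-cnt/M},\tag{11}$$

where $c$ depends only on $\omega$ and $k$. Indeed, $h$ has variance at most $Mt/\omega$, so Bernstein's inequality bounds $\mathbb P(|P_nh-Ph|>\omega t/2)$ by $2e^{-cnt/M}$. Now condition on a sample with $P_nh\le2t/\omega$. Then $Q_nh$ is an average of $n/k$ independent variables in $[0,M]$ whose average variance is at most $2Mt/\omega$. A second use of Bernstein's inequality gives (11).

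(i) Apply Lemma 3 with $D=X$ and $v=\varphi$. For $x'\in X^*$, the function $r(x',\cdot)$ is nonnegative with mean zero, so it vanishes a.s. Thus, for $x\in Y$, almost surely

$$r(x,\cdot)\le M(t):=\min\{t,1\}+3L\max\{\operatorname{dist}(z,X^*):z\in X,\ \varphi(z)\le t/\omega\}.$$

The function $M$ is bounded, and $M(t)\to0$ as $t\downarrow0$ by compactness. By (11) and a union bound, $\mathbb P(E_t)\le4Ne^{-cnt/M(t)}$. Dominated convergence gives

$$n\int_0^\infty e^{-cnt/M(t)}\,dt=\int_0^\infty e^{-c\tau/M(\tau/n)}\,d\tau\to0.$$

(ii) Write $\chi=\chi(t)$, and let $A=2+12/\gamma$ and $D=\{x\in X:|x|\le\kappa At\chi\}$. Apply Lemma 3 to $\varphi$ on $D$ with tolerance $\gamma/3$, and use (11) with $M=3L\kappa At\chi$. Outside an event of probability at most $Ce^{-c_1n/\chi}$,

$$|H^{Qr}_{D,t}(\Gamma s)-H^\varphi_{D,t}(\Gamma s)|\le\gamma\chi|s|/3\quad\text{for all }s.\tag{12}$$

Assume (12), and let $v$ be $Qr$ or $\varphi$. Then $H^v_{D,t}(\Gamma s)\le2\chi|s|$. By Lemma 4, every $x\in X$ with $|\Gamma^\top x|\le At\chi$ satisfies

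$$\frac{s\cdot\Gamma^\top x}{t+v(x)}\le H^v_{D,t}(\Gamma s)\quad\text{for all }s.$$

In particular, $|\Gamma^\top x|=At\chi$ implies $v(x)\ge(A/2-1)t=6t/\gamma$. Any $x\in X$ with $|\Gamma^\top x|>At\chi$ can be scaled down to such a point. So (8) gives

$$H^v_{D,t}(\Gamma s)\le H^v_{X,t}(\Gamma s)\le(1+\gamma/6)H^v_{D,t}(\Gamma s)\le H^v_{D,t}(\Gamma s)+\gamma\chi|s|/3.$$

Together with (12), this excludes $E_t$. □

### 6.3 A Gaussian formula for the bias

**Theorem 1** *Assume (A1) and (A2), and fix $k\ge2$ and $\varepsilon\in(0,1)$. There is a sequence $\Delta_n=o(1/n)$ such that*

$$\beta((1+\varepsilon)n)-\Delta_n\le b(n)\le B_k(n)\le\beta((1-\varepsilon)n)+\Delta_n.$$

*The first inequality holds whether or not $k$ divides $n$. If (A3) holds or $\Sigma$ is nonsingular, one may take $\Delta_n=O(e^{-cn})$ for some $c>0$.*

*Proof* The middle inequality follows from (3). For the others, it suffices to consider large $n$. In this proof, $\Delta_n$ denotes any sequence of the stated order.

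Fix $\lambda\in(1,2]$ and $\eta\in(0,1/20)$, and take $\gamma$ and $c_*$ from Lemma 2. For $t>0$, put

$$\rho_t=\sqrt n/\chi(t),\qquad H_t(s)=H^\varphi_{X,t}(\Gamma s)/\chi(t).$$

Then $H_t$ satisfies the conditions of Lemma 2. By (7), for $a>0$ the event $\{H_t(U)>a\rho_t\}$ equals $\{\psi(Z/(a\sqrt n))>t\}$. Hence

$$\beta(a^2n)=\int_0^\infty\mathbb P(H_t(U)>a\rho_t)\,dt.\tag{13}$$

Let $p_n(t)$ be the larger of the two probabilities $\mathbb P(E_t)$ for $Q=P_n$ and $Q=Q_n$. Again by (7),

$$\begin{aligned}\mathbb P(\Psi(Q_n)>t)&\le\mathbb P(H_t(S_n')+\gamma|S_n'|>\rho_t)+p_n(t),\\ \mathbb P(\Psi(P_n)>t)&\ge\mathbb P(H_t(S_n)-\gamma|S_n|>\rho_t)-p_n(t).\end{aligned}\tag{14}$$

When Lemma 5(ii) applies, decrease $c_*$ so that $c_*\le c_1/6$. Split the levels $t>0$ into

$$\mathcal T_1=\{\rho_t<\eta\},\qquad\mathcal T_2=\{\eta\le\rho_t\le c_*\sqrt n\},\qquad\mathcal T_3=\{\rho_t>c_*\sqrt n\}.$$

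*Low levels.* If $t\in\mathcal T_1$, some $x\in X$ has $|\Gamma^\top x|/\sqrt n>(t+\varphi(x))/\eta$. Since $\psi(y)\ge(y\cdot x)_+-\varphi(x)$,

$$\beta(4n)\ge\frac{|\Gamma^\top x|}{2\sqrt{2\pi n}}-\varphi(x)\ge\frac t{6\eta}.$$

So $\mathcal T_1$ has length at most $6\eta\beta(4n)$.

*High levels.* For $a=\lambda$, the part of (13) over $\mathcal T_3$ is at most

$$\mathbb E\big[\psi(Z/(\lambda\sqrt n));\,|U|>c_*\sqrt n\big]=O(e^{-cn}),$$

because $\psi$ grows at most linearly. On $\mathcal T_3$, the first probability on the right of (14) is at most $\mathbb P(|Q_n\zeta|>c_*/2)$. This is $O(e^{-cn})$ by Hoeffding's inequality and Lemma 1. Since $\Psi$ is bounded,

$$\int_{\mathcal T_3}\mathbb P(\Psi(Q_n)>t)\,dt\le O(e^{-cn})+\int_{\mathcal T_3}p_n(t)\,dt.$$

*Exceptional events.* We claim that

$$\int_{\mathcal T_2\cup\mathcal T_3}p_n(t)\,dt\le\eta\beta(4n)+\Delta_n.\tag{15}$$

In the general case, this follows from Lemma 5(i). Suppose now that Lemma 5(ii) applies. On $\mathcal T_2$ we have $3\rho_t^2\le c_1\sqrt n\rho_t/2$, and so, for large $n$,

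$$p_n(t)\le Ce^{-c_1\sqrt n\rho_t}\le Ce^{-c_1\eta\sqrt n/2}e^{-3\rho_t^2}\le\eta\,\mathbb P(U_1>2\rho_t)\le\eta\,\mathbb P(H_t(U)>2\rho_t).$$

By (13), the integral over $\mathcal T_2$ is at most $\eta\beta(4n)$. On $\mathcal T_3$ we have both $1/\chi(t)>c_*$ and $1/\chi(t)\ge t/\max_X|\Gamma^\top x|$. Hence $p_n(t)\le Ce^{-cn(1+t)}$ there. This proves (15).

*Conclusion.* Integrate the tail probabilities, using (14) and Lemma 2 on $\mathcal T_2$. Since $\beta(4n)\le\beta(\lambda^2n)\le\beta(n/\lambda^2)$, we obtain

$$B_k(n)\le(\lambda+7\eta)\,\beta(n/\lambda^2)+\Delta_n,\qquad b(n)\ge(\lambda^{-1}-7\eta)\,\beta(\lambda^2n)-\Delta_n.$$

By (4), $a\beta(s)\le\beta(s/a^2)$ for $a\ge1$, and the reverse inequality holds for $0<a\le1$. Taking $\lambda$ close to $1$ and $\eta$ close to $0$ completes the proof. □

### 6.4 Reduction of the bias

An exponentially small remainder may still exceed the bias. Under (A3), the next lemma covers that situation.

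**Lemma 6** *Assume (A1)–(A3). Either $b$ and $B_k$ vanish identically, or there is $I\in[0,\infty)$ such that*

$$\lim_n n^{-1}\log b(n)=\lim_n n^{-1}\log B_k(n)=-I.$$

*Proof* For each $e\in\mathcal E$ that is feasible at $0$, let $h_e(\xi)$ be the directional derivative of $f(\cdot,\xi)$ at $0$ along $e$. It is bounded, and $Ph_e\ge0$. Let $\mathcal E_-$ be the set of these $e$ with $P(h_e<0)>0$.

Let $Q$ be $P_n$ or $Q_n$. If $\Psi(Q)>0$, then $Qf$ has a feasible descent direction at $0$. By linearity on the corresponding cone, $Qh_e<0$ for some generator $e$, and a.s. this $e$ lies in $\mathcal E_-$. If $\mathcal E_-$ is empty, both biases therefore vanish.

Otherwise, for $e\in\mathcal E_-$ let $\Lambda_e(a)=\log P\exp(-ah_e)$. This function is strictly convex, has $\Lambda_e'(0)\le0$, and tends to infinity as $a\to\infty$. So it has a minimizer $a_e\ge0$. Put $I=\min_{e\in\mathcal E_-}(-\Lambda_e(a_e))$.

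For $w,A>0$ and large $n$, Chernoff's bound and Lemma 1 give

$$\mathbb P(Qh_e<0)\le\exp\{n(a_ew+\Lambda_e(a_e))\}+3\exp(-Anw^2).$$

Let $n\to\infty$, then $A\to\infty$, and then $w\to0$. Since $\Psi$ is bounded, both upper limits in the statement are at most $-I$.

For the lower limits, take $e$ attaining $I$ and $a>a_e$. Let $P'$ have density $\exp(-ah_e-\Lambda_e(a))$ with respect to $P$. Then $P'h_e=-\Lambda_e'(a)<0$. For small $s>0$, the bounded function $h=f(se,\cdot)-f(0,\cdot)$ therefore has $P'h<-w$ for some $w>0$. A change of measure and the law of large numbers under $P'$ give

$$\liminf_n n^{-1}\log\mathbb P(P_nh<-w)\ge-P'\log\frac{dP'}{dP}=\Lambda_e(a)-a\Lambda_e'(a).$$

Now use $B_k(n)\ge b(n)\ge w\,\mathbb P(P_nh<-w)$, and let $a\downarrow a_e$. □

**Theorem 2** *Assume (A1) and (A2), and fix $k\ge2$ and $\varepsilon>0$. Let $m=m_n$ be positive integers with $m/n\to\theta\in(0,1)$.*

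*(i) We have*
$$b(n)\le B_k(n)\le(\sqrt\theta+\varepsilon)\,b(m)+o(1/n).$$
*If $\Sigma$ is nonsingular, the remainder is $O(e^{-cn})$ for some $c>0$.*

*(ii) If (A3) also holds, then for all large $n$,*
$$b(n)\le B_k(n)\le(\sqrt\theta+\varepsilon)\,b(m).$$

*Proof* Apply Theorem 1 with a small tolerance $\varepsilon'$. For large $n$ we have $(1+\varepsilon')m\le(1-\varepsilon')n$, so (4) gives

$$B_k(n)\le\sqrt{\frac{(1+\varepsilon')m}{(1-\varepsilon')n}}\ \beta((1+\varepsilon')m)+\Delta_n\le\Big(\sqrt\theta+\frac\varepsilon2\Big)\big(b(m)+\Delta_m\big)+\Delta_n.$$

This proves (i).

For (ii), we may assume the second alternative of Lemma 6. If $I=0$, the exponentially small terms $\Delta_m$ and $\Delta_n$ are $o(b(m))$, and the last display gives the claim. If $I>0$, then

$$B_k(n)/b(m)=\exp\{-(1-\theta)In+o(n)\}\to0.\qquad\square$$

Inequality (1) follows by taking $m=\lceil(1-\varepsilon)n\rceil$ and a smaller tolerance in the theorem. Inequality (2) is the case $m=n/k$.

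In particular, consider any problem satisfying (A1)–(A3) whose bias is not identically zero. Randomized A2RP-B asymptotically removes at least the fraction $1-1/\sqrt2\approx29\%$ of the bias of A2RP. The next result shows that this fraction, like the factor $\sqrt\theta$, is best possible.

**Corollary 1** *Assume (A1) and (A2), and fix $k\ge2$.*

*(i) Suppose that $f(x,\tilde\xi)-f(x',\tilde\xi)$ has positive variance for some $x,x'\in X^*$. Then*
$$B_k(n)\sim b(n)\sim n^{-1/2}\,\mathbb E\max_{x\in X^*}Z\cdot x,\qquad\frac{B_k(n)}{b(n/k)}\to k^{-1/2}.$$

*(ii) Suppose that the optimum $0$ is interior to $X$, that $\Sigma\ne0$, and that $\varphi(x)=\frac12x^\top\mathsf Hx+o(|x|^2)$ with $\mathsf H$ positive definite. Then*
$$B_k(n)\sim b(n)\sim\frac{\operatorname{tr}(\mathsf H^{-1}\Sigma)}{2n},\qquad\frac{B_k(n)}{b(n/k)}\to k^{-1}.$$

*Proof* For every problem satisfying (A1) and (A2), compactness and dominated convergence give

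$$\sqrt s\,\beta(s)=\mathbb E\max_{x\in X}\{Z\cdot x-\sqrt s\,\varphi(x)\}\ \to\ \mathbb E\max_{x\in X^*}Z\cdot x\qquad(s\to\infty).\tag{16}$$

In case (i) the limit is positive, because $f(x,\cdot)-f(x',\cdot)=g\cdot(x-x')$ a.s. for $x,x'\in X^*$.

In case (ii), $\varphi(x)\ge c|x|^2$ on $X$. Hence $\psi(y)\le C|y|^2$, and $\psi(y)=\frac12y^\top\mathsf H^{-1}y+o(|y|^2)$ as $y\to0$. So $s\beta(s)\to\frac12\operatorname{tr}(\mathsf H^{-1}\Sigma)>0$.

In both cases, apply Theorem 1 and let $\varepsilon\downarrow0$. □

These results bear on two questions raised in [18, Sect. 8]. First, in either case of Corollary 1, the limiting relative reduction increases strictly with $k$, so no fixed number of replications maximizes it. Second, unequal parts, such as $1/3$ and $2/3$, can be obtained by merging some of the $J_\ell$. If the optimal values are weighted by the sizes of the parts, the argument for (3) places the bias between $b(n)$ and $B_k(n)$. The bounds of Theorems 1 and 2 then apply to it.

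### 6.5 Consistency and asymptotic validity

Finally, we extend the guarantees of [18] to the present setting. Let $h_x=f(\hat x,\cdot)-f(x,\cdot)$. Let $\sigma^2_{\min}$ and $\sigma^2_{\max}$ be the minimum and maximum of $\operatorname{var}h_x(\tilde\xi)$ over $x\in X^*$.

**Theorem 3** *Assume (A1) and (A2). Fix $k\ge2$, $\hat x\in X$ and $\alpha\in(0,1/2]$. Then A$k$RP-M satisfies the following.*

*(i) Almost surely, for each $\ell$, $z^*_{J_\ell}\to z^*$ and all limit points of $x^*_{J_\ell}$ lie in $X^*$. Also $G_J\to\mathscr G$ a.s.*

*(ii) Almost surely, $\sigma^2_{\min}\le\liminf s_J^2\le\limsup s_J^2\le\sigma^2_{\max}$.*

*(iii) $\mathbb E|G_J-G_n|=o(n^{-1/2})$.*

*(iv) $\liminf_n\mathbb P(\mathscr G\le G_J+z_\alpha s_J/\sqrt n)\ge1-\alpha$. If $X^*$ is a singleton and $\sigma_{\min}>0$, the probability converges to $1-\alpha$.*

*Proof* For bounded $h$, Lemma 1, the Borel–Cantelli lemma and the strong law give $P_{J_\ell}h\to Ph$ a.s. Since $P_{J_\ell}\le kP_n$ as measures, truncation extends this to integrable $h$.

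The functions $f(x,\cdot)$, $h_x$ and $h_x^2$ are Lipschitz in $x$, uniformly in $\xi$. Using a countable dense subset of $X$, their $P_{J_\ell}$-means therefore converge uniformly on $X$ a.s. This proves (i) and (ii).

By (3), $\mathbb E|G_J-G_n|=B_k(n)-b(n)$. So (iii) follows from Theorem 1 and (16), on letting $\varepsilon\downarrow0$.

For (iv), let $x\in X^*$ attain $\sigma_{\min}$. Then $G_J\ge P_nh_x$ and $Ph_x=\mathscr G$. If $\sigma_{\min}=0$, the interval contains $\mathscr G$ a.s. Otherwise, the central limit theorem and (ii) give the lower bound.

If $X^*=\{0\}$, then $G_J-P_nh_0$ is nonnegative and has mean $B_k(n)$. This mean is $o(n^{-1/2})$ by Theorem 1 and (16). When $\sigma_{\min}>0$, Slutsky's theorem gives the exact limit. □

## 7 Sharpness of the remainder

With a random technology matrix, one rare observation can have a substantial effect on the bias, and only one replication receives it. As a result, the $o(1/n)$ in Theorem 2(i) cannot be replaced by any prescribed smaller order.

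**Proposition 2** *Let $\varepsilon_n>0$ tend to zero. There is a two-stage linear program with fixed recourse, compact $\Xi$ and a random technology matrix, satisfying (A1) and (A2), for which*

$$B_2(n)\ge b(9n/10)+\varepsilon_n/n$$

*for infinitely many multiples $n$ of $10$.*

*Proof* Let $X=[0,1]^2$, $\Xi=[-1,1]^4$ and

$$f(x,\xi)=-\xi_1x_1+(\xi_2x_1+\xi_3x_2-\xi_4)_+.$$

This is a simple recourse cost whose data are affine in $\xi$. Choose multiples $n_j$ of $10$ with $n_1\ge10^4$, $n_{j+1}\ge n_j^8$ and $\varepsilon_{n_j}\le4^{-j}$. Put $s_j=2^{-j}$ and $\tau_j=1/(j\sqrt{n_j})$.

Let $\xi_1$ be uniform on $\{-1,1\}$ and independent of the other coordinates. Choose those coordinates so that the second term of $f$, the *penalty*, is

- $(x_1-\tau_jx_2)_+$ with probability $n_j^{-1/4}$ (type $\mathsf A_j$), for each $j\ge1$;
- $(x_2-s_j)_+$ with probability $1/n_j$ (type $\mathsf B_j$), for each $j\ge1$;
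- zero with the remaining probability.

Then $F\ge0=F(0)$. Let $n=n_j$, $m=9n/10$ and $w_j=\tau_js_j/\sqrt{2\pi n}$, and let $j\to\infty$.

*Upper bound on $b(m)$.* Put $y=P_m\xi_1$. By Chernoff bounds, outside an event of probability $O(e^{-c\sqrt n})$, we have $|y|\le n^{-1/4}/2$, and types $\mathsf A_j$ and $\mathsf B_{j-1}$ both have relative frequency at least $n^{-1/4}/2$. Keeping only these two penalties gives $\Psi(P_m)\le2\tau_js_jy_+$. If, in addition, type $\mathsf B_j$ occurs and $\tau_jy_+\le1/m$, then keeping its penalty gives $\Psi(P_m)\le\tau_js_jy_+$.

The variable $y$ is independent of the types, and $\mathbb Ey_+\sim(2\pi m)^{-1/2}$. Type $\mathsf B_j$ is absent with probability tending to $e^{-0.9}$. Also,

$$\mathbb E[y_+;\ \tau_jy_+>1/m]\le m\tau_j\,\mathbb Ey^2=\tau_j=o(n^{-1/2}).$$

Hence, for large $j$,

$$b(m)\le\Big(\frac{1+e^{-0.9}}{\sqrt{0.9}}+o(1)\Big)w_j\le1.49\,w_j.$$

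*Lower bound on $B_2(n)$.* Let $E$ be the event that no type with index greater than $j$ occurs in the sample. Then $\mathbb P(E)\to1$. On $E$, the point $s_j(\tau_j,1)$ incurs no penalty. If $J_1$ also contains no observation of type $\mathsf B_j$, then twice that point incurs no penalty in $J_1$. Thus

$$\Psi(Q_n)\ge\tau_js_j(Q_n\xi_1)_+\,V,\qquad V=\mathbf 1_E\big(1+\mathbf 1\{J_1\text{ has no type }\mathsf B_j\}\big).$$

By Lemma 1, $\mathbb E|Q_n\xi_1-P_n\xi_1|=o(n^{-1/2})$. So replacing $Q_n\xi_1$ by $P_n\xi_1$ changes the expectation of this lower bound by $o(w_j)$.

Let $N_j$ be the number of observations of type $\mathsf B_j$. Given the sample, $V$ has conditional mean at least

$$\mathbf 1_E\big(1+\mathbf 1\{N_j=0\}+\tfrac12\mathbf 1\{N_j=1\}\big).$$

This variable is independent of $P_n\xi_1$, and its mean tends to $1+3/(2e)>1.55$. Therefore $B_2(n)\ge1.55\,w_j$ for large $j$.

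Combining the two bounds gives, for large $j$,

$$B_2(n)-b(m)\ge\frac{0.06\cdot2^{-j}}{\sqrt{2\pi}\,j\,n}\ge\frac{\varepsilon_n}n.\qquad\square$$

## 8 Summary and future work

For convex, uniformly Lipschitz stochastic programs on a compact set, randomized matching into a fixed number of replications achieves the bias of an undivided sample of nearly full size, up to $o(1/n)$. For polyhedral problems with finitely many slopes, no remainder is needed. In general, its order is sharp. The procedure is consistent, and its confidence interval is asymptotically valid.

The sample size at which these bounds take effect depends on the problem. It can be expected to grow quickly with $d_\xi$, because close matches become scarce in high dimension [7]. The coverage statement is also for a fixed problem, so it does not exclude the small-sample undercoverage discussed in [3, 18]. We leave open finite-sample versions of Theorem 2, the rate at which $k$ may grow with $n$, and the case of unbounded Lipschitz moduli.
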